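# The Exact Power of First-Order Adversaries on Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training and robustness evaluation both replace the worst perturbation of an input by one found with gradients. In this paper, we determine how much this replacement loses at initialization. We treat softplus and ReLU networks with any fixed number $L$ of hidden layers, width much larger than the input dimension $d$, and $\ell_2$ perturbations up to any fixed fraction $r<1$ of the input norm. We compute the global maximum of the output and the best value available to a first-order adversary. An explicit attack comes within $\varepsilon$ of the second value using $O(\varepsilon^{-4})$ gradients, and no adversary with $o(d)$ forward and backward passes exceeds it. For two-layer networks the two values coincide at every ratio and input scale, so the attack is globally optimal. For deep ReLU networks they separate at a sharp threshold $Lr\approx15.22$, beyond which their ratio grows without bound. Finally, for deep softplus networks, the input scale alone can decide whether first-order adversaries are globally optimal.

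## 1 Introduction

Small changes to the input of a neural network can change its prediction. The standard defense, adversarial training [20], seeks weights that solve
$$\min_{\theta}\ \mathbb E_{(x,y_0)}\max_{\|\delta\|\le r\|x\|}\mathrm{loss}\big(y_0,f_\theta(x+\delta)\big).$$
The inner problem is non-concave, and in practice it is handed to a gradient method. Madry et al. [20] argued from experiments that projected gradient ascent is essentially the strongest adversary using first-order information. Two things must be known before a defense can rest on such an argument: what the strongest first-order adversary achieves, and how far this is from the true maximum.

Deng, He, Huang and Su [15] began a theoretical study of the inner problem at initialization. For two-layer softplus networks of width $m=\Omega(d^{5/2})$ and radius $O((\log m)^{-2})$, they show that projected gradient ascent approaches a local maximum, which is unique when the radius is small enough. They propose deeper networks as an open direction.

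At such radii the network is nearly linear. An input with coordinates of order one has norm of order $\sqrt d$, however. A fixed ratio $r$ then means a radius of order $\sqrt d$, where linearization fails. This is the regime we study.

**Question 1.** *At a fixed ratio $r$, can a first-order adversary rapidly find the global maximum?*

A negative answer should apply to every first-order method, which leads to a second question.

**Question 2.** *What is the strongest first-order adversary, and how do depth and input scale determine what it misses?*

### 1.1 Our contributions

We answer both questions for randomly initialized networks.

**Theorem 1.1 (Informal).** *Let $m/d\to\infty$. The normalized global maximum converges to an explicit constant $\mathsf{OPT}$. A second explicit constant $\mathsf{ALG}$ can be approached with a dimension-free number of gradients and cannot be exceeded with $o(d)$ gradients. For two-layer networks, $\mathsf{ALG}=\mathsf{OPT}$ always. For ReLU networks of large depth $L$, equality holds below the threshold*
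$$Lr=c_*:=\pi\sqrt{\tfrac{3}{10}\big(39+16\sqrt6\big)}\approx15.22$$
*and fails above it. Moreover, $\mathsf{OPT}/\mathsf{ALG}\to\infty$ as $Lr\to\infty$.*

Section 3 states the results and Section 4 outlines the proof. Section 5 treats the input scale, other losses and $\ell_\infty$ perturbations. Complete proofs are in the appendix.

### 1.2 Related work

**Adversarial examples in random networks.** Gradient methods flip the sign of a random network with a perturbation of vanishing relative size [13, 7, 4, 22, 12]. Lower bounds on the size needed are given in [14]. These results do not identify the maximum at a fixed ratio. To our knowledge, neither global optimality of an attack nor a gap for all first-order attacks was known in that regime.

**Spin glasses.** The formula for $\mathsf{OPT}$ rests on the ground state formula for spherical spin glasses [10, 19]. The concavity criterion we use appears in [10, Proposition 2]. Optimization by orthogonal increments is due to Subag [25], and its message passing form to [21, 16]. Our two-phase schedule follows [6, 24]. The expression for $\mathsf{ALG}$ on a single sphere is the threshold of Huang and Sellke [17] for Lipschitz algorithms on spin glasses. We show that these quantities govern deep networks of finite width, and we determine when they agree for the kernels of those networks.

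**Algorithmic thresholds.** For one-layer Hamiltonians with proportional dimensions, Huang, Sellke and Sun [18] characterize what Lipschitz algorithms achieve. Montanari and Zhou [23] study thresholds for multi-index risks, with a replica prediction for the global optimum. Zhang and Sun [28] prove a sharp bound against sublinearly many matrix–vector queries for the binary perceptron, using a Gaussian decomposition of the same type as (A.2) below. Averaging gradients over nearby points, as our attack does, is a known device [3, 5].

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms and $\odot$ for the entrywise product. The symbols $o_P$ and $O_P$ refer to $d\to\infty$, and "with high probability" means with probability tending to one. Constants $c,C>0$ do not depend on $d$ or $m$.

**Setup.** Fix a depth $L\ge1$, an input scale $s>0$ and a ratio $r\in(0,1)$. The input $x\in\mathbb R^d$ is deterministic with $\|x\|=s\sqrt d$. The rescaled point $z=(x+\delta)/\sqrt d$ ranges over
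$$\mathbb B=\{z:\|z-x/\sqrt d\|\le rs\}.$$
The network is
$$y^1=Wz,\qquad y^{\ell+1}=m^{-1/2}W_{\ell+1}\sigma(y^\ell),\qquad f=m^{-1/2}a^{\top}\sigma(y^L).$$
We work under the following assumptions.

1. The matrices $W\in\mathbb R^{m\times d}$ and $W_2,\dots,W_L\in\mathbb R^{m\times m}$ have independent $\mathcal N(0,1)$ entries.
2. Independently, the entries of $a$ are i.i.d., either uniform on $\{\pm1\}$ or $\mathcal N(0,1)$.
3. The activation is the softplus $\log(1+e^t)$, or the ReLU $\sqrt2\max(t,0)$ with $\sigma'(0)=0$.
4. The dimensions satisfy $d\to\infty$ and $m/d\to\infty$.

With $L=1$, softplus and sign weights, this is the model of [15].

Write $f=h(Wz)$, where $h$ is the network above the first matrix. Let $\Phi(y^1)=m^{-1/2}\sigma(y^L)$, so that $h=\langle a,\Phi\rangle$. Let $v(y^1)$ be the gradient of $h$ computed by backpropagation. The objective and its gradient are
$$F(z)=d^{-1/2}h(Wz),\qquad \nabla F(z)=d^{-1/2}W^\top v(Wz).$$

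**Adversaries.** A *$T$-query adversary* knows $x$ and all weights except $W$. It may use randomness and unlimited computation. It adaptively requests $T$ products of the form $We$ or $W^\top u$, and then outputs $\hat z\in\mathbb B$.

Evaluating $F$ and $\nabla F$ at any point of $\mathbb R^d$ costs two queries. The model therefore contains projected gradient ascent with any step sizes, momentum and restarts. It also contains attacks based on surrogate gradients or hidden activations.

**Kernels.** For nonzero $z,z'$, let $(Y^1,Y'^1)$ be centered Gaussian with covariance the Gram matrix of $(z,z')$. Recursively, let $(Y^{\ell+1},Y'^{\ell+1})$ be centered Gaussian with covariance the second moment matrix of $(\sigma(Y^\ell),\sigma(Y'^\ell))$. Define
$$K(z,z')=\mathbb E\,\sigma(Y^L)\sigma(Y'^L),\qquad \Lambda(z,z')=\prod_{\ell=1}^L\mathbb E\,\sigma'(Y^\ell)\sigma'(Y'^\ell).$$
Both are continuous functions of the Gram matrix. When $\|z\|^2=\|z'\|^2=n$ and $\langle z,z'\rangle=q$, write $K=\xi_n(q)$.

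By the Hermite expansion at each layer, $\xi_n$ is a power series on $[-n,n]$ with nonnegative coefficients, infinitely many of them positive, and $\xi_n'(q)=\Lambda$. In particular, all derivatives of $\xi_n$ are positive on $(0,n)$.

**Two thresholds.** Let $e_1=x/\|x\|$. The ball $\mathbb B$ is the union of the slices
$$\mathbb S(p,n)=\{z:\langle z,e_1\rangle=\sqrt p,\ \|z\|^2=n\}$$
over the compact set $\mathcal D=\{(p,n):0<p\le n\le2s\sqrt p-(1-r^2)s^2\}$. For continuous nonincreasing $\varphi:[p,n]\to[0,\infty)$, put
$$\mathcal Q(\varphi)=\frac12\left[\xi_n'(p)\varphi(p)+\int_p^n\Big(\xi_n''\varphi+\frac1\varphi\Big)dq\right].\tag{1}$$
Let $\mathcal A(p,n)$ be the infimum of $\mathcal Q$ over all such $\varphi$, and let $\mathcal P(p,n)$ be the infimum over the concave ones. Both vanish when $p=n$. Define
$$\mathsf{ALG}=\max_{\mathcal D}\mathcal A,\qquad \mathsf{OPT}=\max_{\mathcal D}\mathcal P.$$

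## 3 Main Results

The attack takes a slice $(p,n)\in\mathcal D$, a schedule $p=\rho_0<\dots<\rho_J=n$ and a batch size $k$. It maintains an orthonormal list, initially $\{e_1\}$.

> **Incremental attack.** Set $\mu_0=\sqrt p\,e_1$. For $j=1,\dots,J$:
>
> 1. Extend the list by $k$ random orthonormal vectors $\omega_{j1},\dots,\omega_{jk}$.
> 2. Average $\nabla F$ over the points $z_{ji}=\mu_{j-1}+\sqrt{n-\rho_{j-1}}\,\omega_{ji}$.
> 3. Orthogonalize the average against the list, normalize it, and append the result $\nu_j$.
> 4. Set $\mu_j=\mu_{j-1}+\sqrt{\rho_j-\rho_{j-1}}\,\nu_j$.
>
> Output $\mu_J$.

The output and all query points lie in $\mathbb S(p,n)\subset\mathbb B$.

**Theorem 3.1 (Main Theorem).** *Fix $\sigma,L,s,r$ as in Section 2.*

*(a) $\max_{\mathbb B}F\to\mathsf{OPT}$ in probability.*

*(b) For each $\varepsilon\in(0,1)$, there are parameters independent of $d$ and $m$ for which the incremental attack uses at most $C\varepsilon^{-4}$ gradients and achieves $F(\mu_J)\ge\mathsf{ALG}-\varepsilon$ with high probability. Here $C=C(\sigma,L,s,r)$.*

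*(c) Every $T$-query adversary with $T=o(d)$ satisfies $|F(\hat z)|\le\mathsf{ALG}+o_P(1)$.*

**Theorem 3.2 (Two layers).** *If $L=1$, then $\mathsf{ALG}=\mathsf{OPT}$ for both activations, every $s>0$ and every $r\in(0,1)$. Hence $O(\varepsilon^{-4})$ gradients suffice to find, with high probability, a point whose value is within $\varepsilon$ of $\max_{\mathbb B}F$.*

**Theorem 3.3 (Depth).** *Let $\sigma$ be the ReLU.*

*(a) For every $\tau>0$ there is $L_0$ such that, for all $L\ge L_0$ and $r\in(0,1)$,*
$$Lr\le c_*-\tau\ \Longrightarrow\ \mathsf{ALG}=\mathsf{OPT},\qquad Lr\ge c_*+\tau\ \Longrightarrow\ \mathsf{ALG}<\mathsf{OPT}.$$

*(b) There are absolute constants $c,C>0$ such that, whenever $Lr\ge C$,*
$$\mathsf{ALG}\le\frac{Cs}{L},\qquad \mathsf{OPT}\ge\frac{cs\sqrt{\log(Lr)}}{L}.$$

### 3.1 Our interpretation

Theorem 3.1 identifies a universal first-order adversary: no attack with $o(d)$ passes improves on the incremental attack by more than $\varepsilon+o_P(1)$. The range $o(d)$ is of the best possible order, because $d$ queries reveal $W$ and exhaustive search then reaches $\mathsf{OPT}$.

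Theorem 3.2 solves the inner problem of [15] globally. It allows a radius of order $\sqrt d$ in place of $(\log m)^{-2}$, and it needs only $m\gg d$.

Theorem 3.3 shows that this conclusion fails for deep networks. Suppose $\mathsf{ALG}<b<\mathsf{OPT}$ and consider the classifier $\operatorname{sign}(F-b)$. With high probability it has an adversarial example at $x$, yet any given attack with $o(d)$ passes fails to find one. This occurs in a plain ReLU network with exact gradients.

## 4 Proof Sketch

The first lemma controls the forward and backward passes at all inputs simultaneously. It tolerates perturbations of norm $o(\sqrt m)$ in the first layer. Adaptive queries produce perturbations of order $\sqrt d$, which is why we assume $m\gg d$.

Call a vector *admissible* if its norm lies in $[(1-r)s,(1+r)s]$.

**Lemma 4.1 (Uniform kernels).** *Let $G$ be an $m\times N$ standard Gaussian matrix independent of $h$, with $2\le N=o(m)$. For each $\varepsilon>0$ there are $\eta,c,M>0$ such that the following holds with probability at least $1-e^{-cm}$ for large $m$. For all admissible $z,z'\in\mathbb R^N$, and all $y,y'$ within $\eta\sqrt m$ of $Gz,Gz'$ respectively,*
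$$|\langle\Phi(y),\Phi(y')\rangle-K(z,z')|\le\varepsilon,\qquad|\langle v(y),v(y')\rangle-\Lambda(z,z')|\le\varepsilon,$$
$$\big\|(|\Phi(y)|-M/\sqrt m)_+\big\|\le\varepsilon.$$

Next we express the objective on the subspace that an adversary has explored.

**Lemma 4.2 (Output formula).** *For an adversary with $o(d)$ queries, one can construct the following objects, with $T=o(d)$:*

- *a matrix $E=(e_1,\dots,e_T)$ with orthonormal columns whose span contains $\hat z$;*
- *orthogonal vectors $u_1=0,u_2,\dots,u_T\in\mathbb R^m$, each of norm $0$ or $1$;*
- *an $m\times T$ standard Gaussian matrix $G=(g_1,\dots,g_T)$ such that, for every $t$, the columns $g_t,\dots,g_T$ are independent of $(h,u_1,\dots,u_t,g_1,\dots,g_{t-1})$.*

*Put $b_t(w)=\langle u_t,v(Gw)\rangle$. Uniformly over admissible $w\in\mathbb R^T$,*
$$F(Ew)=\sum_{t}w_tb_t(w)+o_P(1),\qquad\|v(WEw)-v(Gw)\|=o_P(1).$$

The vectors $u_1,\dots,u_t$ are chosen before $g_t,\dots,g_T$ are revealed. They can therefore capture only the part of $v(Gw)$ that is predictable from the earlier columns.

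**Lemma 4.3 (Gradient budget).** *Put $q_t=\sum_{i\le t}w_i^2$. Uniformly over admissible $w$ and $2\le t\le T$,*
$$\sum_{i\le t}b_i(w)^2\le\xi'_{\|w\|^2}(q_{t-1})+o_P(1).$$

Maximizing $\sum_tw_tb_t$ under this budget leads to the functional (1).

**Lemma 4.4 (Variational problem).** *The functions $\mathcal A$ and $\mathcal P$ are continuous on $\mathcal D$. For $p<n$, let $q_*$ be the minimizer of $\xi_n'(q)/(q-p)$ on $(p,n]$, and let $\lambda$ be the minimum. Then $\varphi_*=\max(\lambda,\xi_n'')^{-1/2}$ minimizes (1), and*
$$\mathcal A(p,n)=\sqrt\lambda\,(q_*-p)+\int_{q_*}^n\sqrt{\xi_n''}\,dq.$$
*Moreover, $\mathcal A(p,n)=\mathcal P(p,n)$ if and only if $(\xi_n'')^{-1/2}$ is concave on $(q_*,n)$.*

The incremental attack nearly exhausts the budget at every step, because its averaging isolates the predictable part of the gradient.

**Lemma 4.5 (Value of the attack).** *Put $t_0=0$ and $t_j=\xi_n'(\rho_{j-1})$. For fixed parameters,*
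$$F(\mu_J)\ge\sum_{j=1}^J\sqrt{(\rho_j-\rho_{j-1})(t_j-t_{j-1})}-\sqrt{Jn\,\xi_n'(n)/k}-o_P(1).$$

Finally, we compare the global maximum with that of a Gaussian field. On each slice, this field is a spherical spin glass.

**Lemma 4.6 (Gaussian comparison).** *Let $X$ be the centered Gaussian process with covariance $K$. For deterministic finite sets $\mathcal N\subset\mathbb B$ with $\log|\mathcal N|=O(d)$,*
$$\max_{\mathcal N}F=d^{-1/2}\,\mathbb E\max_{\mathcal N}X+o_P(1).$$

These lemmas give Theorem 3.1. The other two theorems concern the shape of $(\xi_n'')^{-1/2}$. With one hidden layer it is concave. Repeated composition of the ReLU kernel creates a convex piece at distance of order $L^{-2}$ from $q=n$, and the transition occurs when $q_*$ enters that piece.

## 5 Implications and Extensions

### 5.1 Scale and global optimality

Deng et al. [15] observed that smaller inputs give more regular landscapes at a fixed ratio. Theorem 3.2 shows that scale does not affect global optimality for two layers. For deep networks it does.

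**Theorem 5.1 (Input scale).** *Let $\sigma$ be the softplus. If $rs\le\sqrt2$, then $\mathsf{ALG}=\mathsf{OPT}$ at every depth. If $L$ and $r$ are fixed and $s\to\infty$, then $\mathsf{ALG}/\mathsf{OPT}$ converges to its value for the ReLU network.*

For large $Lr$, the same network is thus attacked optimally at small input scales, while at large scales every first-order adversary reaches only a small fraction of the maximum.

### 5.2 General losses and $\ell_\infty$ perturbations

The symmetry $a\mapsto-a$ gives the same results for $-F$. With a bounded label, the maximal quadratic loss is therefore $(\mathsf{OPT}^2+o_P(1))d$, and the first-order threshold is $\mathsf{ALG}^2d$. For binary cross entropy the corresponding values are $\mathsf{OPT}\sqrt d$ and $\mathsf{ALG}\sqrt d$.

The gap also holds for $\ell_\infty$ perturbations.

**Corollary 5.2.** *In the setting of Theorem 3.3(b), restrict the perturbation to $\|\delta\|_\infty\le rs$. With high probability, the maximum of $F$ is at least $cs\sqrt{\log(Lr)}/L$, while any given adversary with $o(d)$ queries achieves at most $Cs/L$.*

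## 6 Conclusions and Future Work

At initialization, the power of first-order adversaries is given by an explicit formula, and a simple attack attains it. The attack is globally optimal for two-layer networks. For deep ReLU networks, no first-order attack is globally optimal beyond $r\approx c_*/L$.

Our results concern random weights, and the depth is fixed before $d\to\infty$. We do not show that unmodified projected gradient ascent reaches $\mathsf{ALG}$. The main remaining question is whether adversarial training widens or closes the gap between $\mathsf{ALG}$ and $\mathsf{OPT}$.

## References

[1] Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.

[2] D. Andrews, C. Mallows. Scale mixtures of normal distributions. *J. Roy. Statist. Soc. B*, 1974.

[3] A. Athalye, N. Carlini, D. Wagner. Obfuscated gradients give a false sense of security. ICML, 2018.

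[4] P. Bartlett, S. Bubeck, Y. Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. NeurIPS, 2021.

[5] G. Biroli, C. Cammarota, F. Ricci-Tersenghi. How to iron out rough landscapes and get optimal performances. *J. Phys. A*, 2020.

[6] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[7] S. Bubeck, Y. Cherapanamjeri, G. Gidel, R. Tachet des Combes. A single gradient step finds adversarial examples on random two-layers neural networks. NeurIPS, 2021.

[8] S. Buchanan, D. Gilboa, J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.

[9] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

[10] W.-K. Chen, A. Sen. Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. *Comm. Math. Phys.*, 2017. arXiv:1512.08492.

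[11] Y. Cho, L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[12] A. Daniely, I. Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415.

[13] A. Daniely, H. Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. NeurIPS, 2020.

[14] G. De Palma, B. Kiani, S. Lloyd. Adversarial robustness guarantees for random deep neural networks. arXiv:2004.05923.

[15] Z. Deng, H. He, J. Huang, W. Su. Towards understanding the dynamics of the first-order adversaries. arXiv:2010.10650.

[16] A. El Alaoui, A. Montanari, M. Sellke. Optimization of mean-field spin glasses. *Ann. Probab.*, 2021.

[17] B. Huang, M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. *Comm. Pure Appl. Math.*, 2025.

[18] B. Huang, M. Sellke, N. Sun. Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.

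[19] A. Jagannath, I. Tobasco. Low temperature asymptotics of spherical mean field spin glasses. *Comm. Math. Phys.*, 2017. arXiv:1602.00657.

[20] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

[21] A. Montanari. Optimization of the Sherrington–Kirkpatrick Hamiltonian. FOCS, 2019.

[22] A. Montanari, Y. Wu. Adversarial examples in random neural networks with general activations. *Math. Stat. Learn.*, 2023.

[23] A. Montanari, K. Zhou. Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model. arXiv:2606.28573.

[24] M. Sellke. Optimizing mean field spin glasses with external field. *Electron. J. Probab.*, 2024.

[25] E. Subag. Following the ground states of full-RSB spherical spin glasses. *Comm. Pure Appl. Math.*, 2021.

[26] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

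[27] G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.

[28] D. Zhang, H. Sun. Query complexity and noise sensitivity share a threshold in the binary perceptron. arXiv:2612.24697.

# Appendix

## A Omitted Proofs

We use Gaussian isoperimetry, the inequalities of Dudley and Sudakov, concentration of convex Lipschitz functions, and norm bounds for Gaussian matrices; see [26]. We also use the following two results.

**Gaussian maxima [9].** If $X,X'$ are centered Gaussian vectors in $\mathbb R^N$ and $|\mathbb E(X_i-X_j)^2-\mathbb E(X'_i-X'_j)^2|\le\gamma$ for all $i,j$, then
$$|\mathbb E\max_i X_i-\mathbb E\max_i X'_i|\le\sqrt{\gamma\log N}.$$

**Ground state formula [10, Theorem 1], [19].** Let $\zeta$ be a polynomial of degree at least two with nonnegative coefficients. Let $H$ be the centered Gaussian field on the unit sphere of $\mathbb R^N$ with covariance $\zeta(\langle\omega,\omega'\rangle)$. Then
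$$\lim_{N\to\infty}N^{-1/2}\,\mathbb E\max H=\inf_\psi\frac12\Big[\zeta'(0)\psi(0)+\int_0^1\Big(\zeta''\psi+\frac1\psi\Big)\Big],$$
where $\psi\ge0$ is continuous, nonincreasing and concave. The cited statements have no constant term, and they have a deterministic field in place of the linear term. The constant term does not affect the expectation. The linear term is an independent Gaussian field whose strength concentrates at $\sqrt{\zeta'(0)}$, so rotation invariance gives the form above.

### A.1 Proof of Lemma 4.1

Step 1 is a standard computation (compare [27]). Step 2 uses a stability argument of the type in [1].

*Step 1: a fixed pair.* Fix the Gram matrix $\Sigma$ of an admissible pair, and let $(y^1,y'^1)$ have i.i.d. $\mathcal N(0,\Sigma)$ rows. Define the backward vectors
$$\alpha^L=a,\qquad\Delta^\ell=\sigma'(y^\ell)\odot\alpha^\ell,\qquad\alpha^\ell=m^{-1/2}W_{\ell+1}^\top\Delta^{\ell+1},$$
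so that $v(y^1)=m^{-1/2}\Delta^1$. Define their primed versions in the same way.

We claim that the empirical law of the rows of $(y^\ell,y'^\ell,\alpha^\ell,\alpha'^\ell)$ converges in probability, in the quadratic Wasserstein distance, to the law of $(Y^\ell,Y'^\ell,Z^\ell,Z'^\ell)$. Here $(Z^\ell,Z'^\ell)$ is independent of $(Y^\ell,Y'^\ell)$, and
$$\mathbb EZ^\ell Z'^\ell=\prod_{j>\ell}\mathbb E\,\sigma'(Y^j)\sigma'(Y'^j).$$

The forward vectors converge because, given one layer, the rows of the next are i.i.d. Gaussian. Since $a$ is independent of them, the claim holds for $\ell=L$.

For $\ell<L$, let $\Pi$ project onto the span of $\sigma(y^\ell)$ and $\sigma(y'^\ell)$. Let $W'$ be an independent copy of $W_{\ell+1}$, and put $\widetilde W=W_{\ell+1}(I-\Pi)+W'\Pi$. The forward vectors and $\Delta^{\ell+1},\Delta'^{\ell+1}$ depend on $W_{\ell+1}$ only through $W_{\ell+1}\Pi$. Hence $\widetilde W$ is standard Gaussian and independent of them. Moreover,
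$$\alpha^\ell-m^{-1/2}\widetilde W^\top\Delta^{\ell+1}=m^{-1/2}\Pi(W_{\ell+1}-W')^\top\Delta^{\ell+1}.$$
The right side is the image of $a$ under an independent matrix of rank at most two and norm $O_P(1)$, so it has norm $O_P(1)$. Up to this error, the rows of $(\alpha^\ell,\alpha'^\ell)$ are conditionally i.i.d. Gaussian. Their covariance is $m^{-1}$ times the Gram matrix of $(\Delta^{\ell+1},\Delta'^{\ell+1})$. Downward induction proves the claim.

Consequently, the two inner products in the lemma converge to $K$ and $\Lambda$. The third quantity converges to $\|(|\sigma(Y^L)|-M)_+\|_{L^2}$. Choose $M$ so that this limit is at most $\varepsilon/4$ for every $\Sigma$.

*Step 2: stability.* Write $a=\gamma$ or $a=\operatorname{sign}\gamma$ with $\gamma$ standard Gaussian. Regard $\omega=(y^1,y'^1,W_2,\dots,W_L,\gamma)$ as one Euclidean vector. There are sets $\mathcal G_m$ of probability tending to one on which $\|W_\ell\|\le3\sqrt m$, and on which the empirical laws above and that of $\gamma$ converge uniformly.

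Suppose $\omega_m\in\mathcal G_m$ and $\|\tilde\omega_m-\omega_m\|=o(\sqrt m)$. By induction on $\ell$,
$$\|\tilde y^{\ell+1}-y^{\ell+1}\|\le C\|\tilde y^\ell-y^\ell\|+C\|\tilde W_{\ell+1}-W_{\ell+1}\|=o(\sqrt m).$$
The function $\sigma'$ is bounded and continuous away from $0$, the law of $Y^\ell$ has no atoms, and the squared coordinates of $\alpha^\ell$ are uniformly integrable. Therefore
$$\|(\sigma'(\tilde y^\ell)-\sigma'(y^\ell))\odot\alpha^\ell\|=o(\sqrt m).$$
Similarly, $\|\tilde a-a\|=o(\sqrt m)$. Downward induction gives $\|\tilde\Delta^\ell-\Delta^\ell\|=o(\sqrt m)$ for all $\ell$. The three quantities thus have the same limits along $\tilde\omega_m$ as along $\omega_m$.

It follows that, for some $\eta_\Sigma>0$ and all large $m$, the three bounds hold with $\varepsilon/2$ at every point within $6\eta_\Sigma\sqrt m$ of $\mathcal G_m$. Otherwise a sequence of violations would contradict the previous paragraph. The vector $\omega$ is a bounded linear image of a standard Gaussian vector. By isoperimetry, it lies within $\eta_\Sigma\sqrt m$ of $\mathcal G_m$ with probability at least $1-e^{-cm}$.

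*Step 3: all pairs.* Take a net of size $e^{O(N)}$ in the set of pairs with Gram matrix $\Sigma$. If the net is fine enough, every pair whose Gram matrix lies in a small neighborhood of $\Sigma$ is within $\eta_\Sigma/3$ of a net point, by polar decomposition. Shrink the neighborhood so that $K$ and $\Lambda$ vary by at most $\varepsilon/2$ on it.

Apply Step 2 to all net points, using $N=o(m)$, and intersect with the event $\|G\|\le3\sqrt m$. This proves the lemma on that neighborhood with $\eta=\eta_\Sigma$. Finitely many such neighborhoods cover all admissible Gram matrices. ∎

Taking $z=z'$ and expanding the square gives the following consequence:
$$\|v(y)-v(Gz)\|\le2\sqrt\varepsilon\quad\text{whenever }\|y-Gz\|\le\eta\sqrt m.\tag{A.1}$$

### A.2 Proof of Lemma 4.2

Add an initial query $We_1$ and a final query $W\hat z$. After each query $W^\top u$, also reveal the product of $W$ with the answer. These changes only give the adversary more information.

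We may assume that each query is a unit vector orthogonal to the directions already known on the same side. Indeed, the known component can be subtracted, and a redundant query can be replaced by a new one.

After $t$ rounds, $W$ is then known on $E_t=\operatorname{span}(e_1,\dots,e_t)$ and $W^\top$ is known on $U_t=\operatorname{span}(u_1,\dots,u_t)$, with $W^\top U_t\subset E_t$. There are two kinds of rounds.

- In a *forward round*, the adversary chooses $e_t\perp E_{t-1}$. We set $u_t=0$ and $\chi_t=\sqrt d$.
- In a *backward round*, it chooses $u_t\perp U_{t-1}$. We write the component of $W^\top u_t$ orthogonal to $E_{t-1}$ as $\chi_te_t$, with $\chi_t\ge0$ and $\|e_t\|=1$.

Given the history after round $t$, the block of $W$ from $E_t^\perp$ to $U_t^\perp$ is standard Gaussian. This holds by induction, since each product reveals one row or column of the current block in a basis determined by the history.

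In particular, in a backward round $\chi_t$ has the chi distribution with $d-t+1$ degrees of freedom. In either kind of round,
$$We_t=\chi_tu_t+g_t^\circ,$$
where $g_t^\circ$ is conditionally standard Gaussian in $U_t^\perp$. Here we used that $\langle u_i,We_t\rangle=0$ for $i<t$.

Take fresh independent standard normals $\zeta_{it}$ for $i\le t$, and put $g_t=g_t^\circ+\sum_{i\le t}\zeta_{it}u_i$. Then $g_t$ is standard Gaussian in $\mathbb R^m$ given everything before it, including $h$ and $u_t$. This is the required independence.

With $U=(u_1,\dots,u_T)$, we have
$$WE-G-\sqrt d\,U=U\big(\operatorname{diag}(\chi_t-\sqrt d)-\zeta\big).$$
The triangular Gaussian matrix $\zeta$ has norm $O_P(\sqrt T)$. Also $\max_t|\chi_t-\sqrt d|=O_P(T/\sqrt d+\sqrt{\log T})$. Hence
$$\|WE-G-\sqrt d\,U\|=o_P(\sqrt d).\tag{A.2}$$

The segment from $Gw$ to $WEw$ thus has length $O_P(\sqrt d)=o_P(\sqrt m)$. By (A.1), $v$ equals $v(Gw)+o_P(1)$ along it, uniformly in $w$.

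The derivative of $h$ along the segment is given by $v$ almost everywhere. For the ReLU, this is because each preactivation is piecewise linear along the segment, so at almost every point it is either nonzero or locally constant. Integrating and using (A.2),
$$h(WEw)=h(Gw)+\sqrt d\,\langle v(Gw),Uw\rangle+o_P(\sqrt d).$$

Finally, condition on $G,W_2,\dots,W_L$, which are independent of $a$. With high probability the map $w\mapsto\Phi(Gw)$ is bounded and $C$-Lipschitz on admissible vectors. Dudley's inequality for the sub-Gaussian process $\langle a,\Phi(Gw)\rangle$ gives $\sup_w|h(Gw)|=O_P(\sqrt T)=o_P(\sqrt d)$. ∎

### A.3 Proof of Lemma 4.3

Fix $\varepsilon>0$, an admissible $w$, an index $t$ and a unit vector $\beta\in\mathbb R^t$. Put
$$n=\|w\|^2,\qquad\bar u=\sum_{i\le t}\beta_iu_i,\qquad\theta=\sqrt{\xi_n'(q_{t-1})+2\varepsilon}.$$
Choose an integer $k$ with $k\ge\xi_n'(n)/\varepsilon$ for all admissible $w$.

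Let $G^1,\dots,G^k$ share the first $t-1$ columns of $G$ and have fresh independent columns thereafter. Collect all these columns in one standard Gaussian matrix $\widehat G$, padded to $kT$ columns. This matrix is independent of $h$. We have $G^iw=\widehat Gw^i$, where $\|w^i\|^2=n$ and $\langle w^i,w^j\rangle=q_{t-1}$ for $i\ne j$. By Lemma 4.1, with probability at least $1-e^{-cm}$,
$$\Big\|\frac1k\sum_{i=1}^kv(G^iw)\Big\|^2\le\xi_n'(q_{t-1})+\frac{\xi_n'(n)}k+\varepsilon\le\theta^2.$$

Given $(h,u_1,\dots,u_t,g_1,\dots,g_{t-1})$, the numbers $\langle\bar u,v(G^iw)\rangle$ are independent copies of $\langle\bar u,v(Gw)\rangle$. If all of them exceed $\theta$, the displayed bound fails, because $\|\bar u\|\le1$. Jensen's inequality therefore gives
$$\mathbb P\big(\langle\bar u,v(Gw)\rangle>\theta\big)^k\le\mathbb P\big(\langle\bar u,v(G^iw)\rangle>\theta\text{ for all }i\big)\le e^{-cm}.$$

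The constants $c$ and $k$ do not depend on $(w,t,\beta)$. Take a union bound over $t$, over an $\varepsilon$-net of vectors $\beta$, and over a net of fixed small mesh of vectors $w$. There are $e^{O(T)}=e^{o(m)}$ choices. So with high probability
$$\Big(\sum_{i\le t}b_i(w)^2\Big)^{1/2}\le\frac{\theta}{1-\varepsilon}$$
for all $t$ and all net points $w$.

If the mesh is small enough, moving from any $w$ to a nearest net point changes the left side by at most $2\sqrt\varepsilon$, by (A.1). It changes $\xi_n'(q_{t-1})$ by at most $\varepsilon$, by uniform continuity. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### A.4 Proof of Lemma 4.4

Write $\xi=\xi_n$. Integration by parts gives
$$2\mathcal Q(\varphi)=\xi'(n)\varphi(n)+\int_p^n\xi'\,d(-\varphi)+\int_p^n\frac{dq}\varphi.\tag{A.3}$$
Substitute $q=p+(n-p)t$ and $\varphi=(n-p)\psi$. Then (1) becomes the functional in the ground state formula, with $\zeta(t)=\xi(p+(n-p)t)$. From (A.3) and a rescaling of $\psi$, we obtain the following fact.

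> **(S)** The values $\mathcal A$ and $\mathcal P$ depend only on the profile $\zeta'$ on $[0,1]$. They are nondecreasing in this profile, and multiplying it by a constant $c$ multiplies them by $\sqrt c$.

For $p<n$ the profile is positive and depends continuously on $(p,n)$ in the uniform norm, so (S) gives continuity there. Constant functions $\varphi$ give $\mathcal A\le\mathcal P\le\sqrt{(n-p)\xi'(n)}$, which gives continuity at $p=n$.

The derivative of $\xi'(q)/(q-p)$ has the sign of $(q-p)\xi''(q)-\xi'(q)$, which is strictly increasing. So $q_*$ is unique, $\xi''\le\lambda$ on $[p,q_*)$, and $\xi''(q_*)=\lambda$ if $q_*<n$.

Define $\Gamma(q)=\lambda(q-p)$ on $[p,q_*]$ and $\Gamma=\xi'$ on $[q_*,n]$. Then $\Gamma\le\xi'$, $\Gamma(p)=0$ and $\Gamma'=\varphi_*^{-2}$. Replace $\xi'$ by $\Gamma$ in (A.3) and integrate by parts again:
$$2\mathcal Q(\varphi)\ge\int_p^n\Big(\frac{\varphi}{\varphi_*^2}+\frac1\varphi\Big)=2\int_p^n\frac1{\varphi_*}+\int_p^n\frac1\varphi\Big(\frac\varphi{\varphi_*}-1\Big)^2.$$
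Equality holds for $\varphi_*$, because it is constant wherever $\Gamma<\xi'$. This proves the formula for $\mathcal A$.

If $(\xi'')^{-1/2}$ is concave on $(q_*,n)$, then $\varphi_*$ is concave and $\mathcal P=\mathcal A$. Conversely, suppose $\mathcal P=\mathcal A$. Then the last integral tends to zero along a sequence of concave functions. A subsequence converges to $\varphi_*$ almost everywhere, so the continuous function $\varphi_*$ is concave. ∎

### A.5 Proof of Lemma 4.5

View the attack as in Section A.2. Step $j$ consists of $k$ forward rounds, with the vectors $\omega_{ji}$, and one backward round with
$$\bar v_j=\frac1k\sum_iv(Wz_{ji}).$$
Let $\tilde u_1,\dots,\tilde u_J$ be the Gram–Schmidt orthonormalization of $\bar v_1,\dots,\bar v_J$. These are the nonzero vectors $u_t$. Since $W^\top\tilde u_i$ already lies in the span of the list for $i<j$, the vector $e_t$ of the $j$th backward round is $\nu_j$. Lemma 4.2 gives
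$$F(\mu_J)=\sum_j\sqrt{\rho_j-\rho_{j-1}}\,\langle\tilde u_j,v(W\mu_J)\rangle+o_P(1).$$

All the points involved have squared norm $n$. The inner product of $z_{ji}$ with $\mu_J$, or with any other $z_{j'i'}$ having $j'\ge j$, is $\rho_{j-1}$. Put $t_\infty=\xi_n'(n)$. Lemma 4.1 with $G=W$ gives, in probability,
$$\langle\bar v_i,\bar v_j\rangle\to t_{\min(i,j)}+\mathbf 1_{i=j}\frac{t_\infty-t_j}k,\qquad\langle\bar v_j,v(W\mu_J)\rangle\to t_j.$$

These limits are the $L^2$ inner products of the variables $V_j=B(t_j)+N_j$ and $B(t_\infty)$. Here $B$ is a standard Brownian motion, and the $N_j$ are independent centered noises of variance $(t_\infty-t_j)/k>0$. The Gram matrix of the $V_j$ is nonsingular. So with high probability the attack is well defined, and $\langle\tilde u_j,v(W\mu_J)\rangle$ converges to the $j$th Gram–Schmidt coefficient $\beta_j$ of $B(t_\infty)$.

Let $P_j$ project onto $\operatorname{span}(V_1,\dots,V_j)$. Then $P_jB(t_\infty)=P_jB(t_j)$ and $\|B(t_j)-V_j\|^2\le t_\infty/k$. Hence
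$$t_j-t_\infty/k\le\sum_{i\le j}\beta_i^2\le t_j.$$
Also $\beta_j\ge0$, because $\langle(I-P_{j-1})V_j,B(t_\infty)\rangle=\|(I-P_{j-1})B(t_j)\|^2$. It follows that $\beta_j\ge\sqrt{t_j-t_{j-1}}-\sqrt{t_\infty/k}$. The bound $\sum_j\sqrt{\rho_j-\rho_{j-1}}\le\sqrt{Jn}$ completes the proof. ∎

### A.6 Proof of Lemma 4.6

Fix $\varepsilon>0$. Condition on $W,W_2,\dots,W_L$ such that the two bounds on $\Phi$ in Lemma 4.1 hold with $G=W$. The maximum of $F$ over $\mathcal N$ is a convex $O(d^{-1/2})$-Lipschitz function of $a$. It therefore concentrates around its conditional mean.

If $a$ is Gaussian, then $\sqrt dF$ is a Gaussian process whose covariance is within $\varepsilon$ of $K$. By [9], the conditional mean is within $C\sqrt\varepsilon$ of $d^{-1/2}\mathbb E\max_{\mathcal N}X$.

For sign weights, we compare with Gaussian weights by Lindeberg's method. Clip the coordinates of each $\Phi(Wz)$ at $M/\sqrt m$, and call the resulting objective $\bar F$. For either law of $a$, the sub-Gaussian maximal inequality shows that clipping changes the expected maximum by at most $C\varepsilon$.

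For $\beta>0$, the function
$$S(a)=\frac1{\beta d}\log\sum_{z\in\mathcal N}e^{\beta d\bar F(z)}$$
is within $C/\beta$ of $\max_{\mathcal N}\bar F$. Its third derivative in each $a_i$ is at most $C(\beta d)^2(M/\sqrt{md})^3$ in absolute value. The two laws have the same first two moments. Replacing the coordinates one at a time therefore changes $\mathbb ES$ by at most $C\beta^2M^3\sqrt{d/m}=o(1)$. Let $d\to\infty$, then $\beta\to\infty$, and then $\varepsilon\to0$. ∎

### A.7 Proof of Theorem 3.1

*Part (a).* With high probability, $z\mapsto\Phi(Wz)$ is $C$-Lipschitz. On that event Dudley's inequality gives, for $\eta<1/2$,
$$\mathbb E_a\sup_{z,z'\in\mathbb B,\ \|z-z'\|\le\eta}|F(z)-F(z')|\le C\eta\sqrt{\log(1/\eta)}.\tag{A.4}$$

Fix a slice $\mathbb S=\mathbb S(p,n)$ with $p<n$, and take an $\eta$-net $\mathcal N\subset\mathbb S$ of size at most $(C/\eta)^d$. Let $\xi_{n,D}$ be the Taylor polynomial of $\xi_n$ of degree $D$, and let $X_D$ be the Gaussian field on $\mathbb S$ with this covariance. We have $\mathbb E(X_D(z)-X_D(z'))^2\le\xi_n'(n)\|z-z'\|^2$. So $X_D/\sqrt d$ also satisfies (A.4), uniformly in $D$. By [9],
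$$d^{-1/2}\big|\mathbb E\max_{\mathcal N}X-\mathbb E\max_{\mathcal N}X_D\big|\le2\sqrt{(\xi_n(n)-\xi_{n,D}(n))\log(C/\eta)}.$$

The slice is a sphere in dimension $d-1$, on which $X_D$ has covariance $\zeta(t)=\xi_{n,D}(p+(n-p)t)$. The ground state formula identifies the limit of $d^{-1/2}\mathbb E\max_{\mathbb S}X_D$. By (S), this limit tends to $\mathcal P(p,n)$ as $D\to\infty$.

Apply Lemma 4.6 and let $d\to\infty$, $D\to\infty$ and $\eta\to0$ in that order. We obtain $\max_{\mathbb S}F\to\mathcal P(p,n)$ in probability. This also holds when $p=n$, since the slice is then a single point. Finitely many slices, chosen independently of $d$, come within $\eta$ of every point of $\mathbb B$. One more use of (A.4) proves (a).

*Part (b).* Choose $(p,n)$ maximizing $\mathcal A$, and write $\xi=\xi_n$. For an integer $I$, take $J=2I$ and $k=I^3$. The error term in Lemma 4.5 is then $O(1/I)$.

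For $1\le j\le I$, set
$$\rho_j=p+\xi'(\rho_{j-1})/\lambda.$$
This sequence increases strictly and stays below $q_*$, because $\lambda(q-p)<\xi'(q)<\lambda(q_*-p)$ on $[p,q_*)$. We have $t_j-t_{j-1}=\lambda(\rho_j-\rho_{j-1})$, so these steps contribute $\sqrt\lambda(\rho_I-p)$ to the sum in Lemma 4.5.

On $[p,q_*)$ we have $\xi''(q)\le\lambda-\xi'''(p)(q_*-q)$. The gaps $\Delta_j=q_*-\rho_j$ therefore satisfy
$$\Delta_j=\frac1\lambda\int_{\rho_{j-1}}^{q_*}\xi''\le\Delta_{j-1}-\frac{\xi'''(p)}{2\lambda}\Delta_{j-1}^2.$$
Hence $\Delta_I=O(1/I)$.

For $I<j\le2I$, choose $\rho_j$ so that the values $\xi'(\rho_I),\dots,\xi'(\rho_{2I})=\xi'(n)$ are equally spaced. The spacing is $\tau\le\xi'(n)/I$. For $j\ge I+2$, the Cauchy–Schwarz inequality bounds the $j$th term from below:
$$\sqrt{(\rho_j-\rho_{j-1})\tau}\ge\int_{\rho_{j-1}}^{\rho_j}\sqrt{\xi''}.$$
The integral of $\sqrt{\xi''}$ over the omitted interval $[\rho_I,\rho_{I+1}]$ is at most $\tau/\sqrt{\xi''(p)}$.

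By Lemma 4.4, $F(\mu_J)\ge\mathcal A(p,n)-O(1/I)-o_P(1)$. The attack uses $Jk=2I^4$ gradients, which proves (b).

*Part (c).* Write $\hat z=Ew$, $p=w_1^2$ and $n=\|w\|^2$, so that $(p,n)\in\mathcal D$. Since $b_1=0$, Lemma 4.2 reduces the claim to a bound on $\sum_{t\ge2}|w_tb_t|$. We may assume $p<n$.

Fix $\varepsilon>0$. By Lemma 4.3, with high probability the measure $\nu=\sum_{t\ge2}b_t^2\delta_{q_{t-1}}$ satisfies $\nu([p,q])\le\xi_n'(q)+\varepsilon$ for all $q\in[p,n]$. Whenever $w_t\ne0$ we have $q_{t-1}<n$, and
$$2|w_tb_t|\le\frac{w_t^2}{\varphi_*(q_{t-1})}+\varphi_*(q_{t-1})b_t^2.$$
Since $1/\varphi_*$ is nondecreasing, the first terms sum to at most $\int_p^n1/\varphi_*$. The second terms sum to at most
$$\int\varphi_*\,d\nu=\varphi_*(n)\nu([p,n])+\int_p^n\nu([p,q])\,d(-\varphi_*)(q).$$
Comparing with (A.3), we get
$$\sum_t|w_tb_t|\le\mathcal Q(\varphi_*)+\tfrac12\varepsilon\varphi_*(p)\le\mathsf{ALG}+C\varepsilon.$$
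The last step uses $\varphi_*(p)=\lambda^{-1/2}\le\sqrt{n/\xi_n'(p)}$, which is bounded on $\mathcal D$. ∎

### A.8 Proof of Theorem 3.2

By Lemma 4.4, it suffices to show that $(\xi_n'')^{-1/2}$ is concave on $(0,n)$.

For the softplus, $\xi_n''(q)=\mathbb E\,\sigma''(Y^1)\sigma''(Y'^1)$. The function $\sigma''$ is the logistic density, which is a scale mixture of normal densities [2]. Indeed, its characteristic function is
$$\frac{\pi t}{\sinh\pi t}=\prod_{j\ge1}\Big(1+\frac{t^2}{j^2}\Big)^{-1}=\mathbb Ee^{-Vt^2/2},$$
where $V=\sum_j2E_j/j^2$ and the $E_j$ are independent standard exponentials.

Let $V'$ be an independent copy of $V$. Then $\xi_n''(q)$ is the density at the origin of $(Y^1,Y'^1)$ plus independent normal noises of variances $V$ and $V'$. Thus
$$\xi_n''(q)=\frac1{2\pi}\mathbb E\,R(q)^{-2},\qquad R(q)=\big((n+V)(n+V')-q^2\big)^{1/4}.$$
For the ReLU, $\xi_n'(q)=1-\pi^{-1}\arccos(q/n)$. So the same formula holds with $V=V'=0$, up to a factor of two.

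Each realization of $R$ is concave on $(0,n)$. For positive random variables $\Theta$, Hölder's inequality gives
$$\big(\mathbb E\,R(q)^{-2}\big)^{-1/2}=\inf\big\{\mathbb E[\Theta R(q)]:\mathbb E\,\Theta^{2/3}=1\big\},$$
where the infimum is attained at $\Theta\propto R(q)^{-3}$. An infimum of concave functions is concave. ∎

### A.9 Proof of Theorem 3.3 and Corollary 5.2

By homogeneity, take $s=1$. The ReLU kernel [11] is $K(z,z')=\|z\|\|z'\|\kappa_L(\cos\theta_0)$, where $\theta_0$ is the angle between $z$ and $z'$. Here $\kappa_L$ is the $L$-fold composition of
$$\kappa(\cos\theta)=\cos\theta+\frac{\sin\theta-\theta\cos\theta}\pi.$$
Put $g(\theta)=\arccos\kappa(\cos\theta)$ and $\theta_{\ell+1}=g(\theta_\ell)$. Then
$$\kappa_L(\cos\theta_0)=\cos\theta_L,\qquad\kappa_L'(\cos\theta_0)=\prod_{\ell=0}^{L-1}(1-\theta_\ell/\pi).$$
Since $1-\kappa(\cos\theta)=\theta^2/2-\theta^3/(3\pi)+O(\theta^4)$, the map $g$ extends analytically near $0$, with
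$$g(\theta)=\theta-\frac{\theta^2}{3\pi}+O(\theta^3).\tag{A.5}$$
The resulting decay of angles is well known; see [8].

Write $A(u)=\mathcal A(1-u,1)$ and $P(u)=\mathcal P(1-u,1)$. By (S), $\mathcal A(p,n)=\sqrt n\,A(1-p/n)$, and likewise for $\mathcal P$. The largest norm in $\mathbb B$ with $1-p/n=u$ is $R(u)=\sqrt{1-u}+\sqrt{r^2-u}$. Therefore
$$\mathsf{ALG}=\max_{0\le u\le r^2}R(u)A(u),\qquad\mathsf{OPT}=\max_{0\le u\le r^2}R(u)P(u).\tag{A.6}$$

*Step 1: the scaling limit.* Put $q=1-w^2/L^2$, $k_L(w)=\kappa_L'(q)$ and $\beta=\sqrt2/(3\pi)$. The initial angle $\theta_0=2\arcsin(w/(\sqrt2L))$ is analytic in $w$.

By (A.5), the sequence $L\theta_\ell$ is an Euler scheme for $\dot\vartheta=-\vartheta^2/(3\pi)$, with step $1/L$ and local error $O(L^{-2})$. The solution started at $\sqrt2w$ is $\vartheta(t)=\sqrt2w/(1+\beta wt)$. Gronwall's inequality gives $L\theta_\ell=\vartheta(\ell/L)+O(1/L)$, uniformly for $\ell\le L$ and for complex $w$ in compact subsets of $\{\operatorname{Re}w>-1/\beta\}$. On such sets,
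$$k_L(w)\to\exp\Big(-\frac1\pi\int_0^1\vartheta(t)\,dt\Big)=(1+\beta w)^{-3}$$
uniformly. By analyticity, all derivatives converge uniformly on bounded intervals $[0,w_0]$.

*Step 2: the transition on a slice.* We have $\kappa_L''(q)=-L^2k_L'(w)/(2w)$. Thus $(\kappa_L'')^{-1/2}$ is a positive constant times $w^{1/2}\psi_L(w)$, where $\psi_L=(-k_L')^{-1/2}$. The variable $q$ is affine in $w^2$, and
$$\frac{d^2}{d(w^2)^2}\big(w^{1/2}\psi_L\big)=\frac{4w^2\psi_L''-3\psi_L}{16\,w^{7/2}}.$$
By Step 1, the numerator converges uniformly on bounded intervals to a positive multiple of $5\beta^2w^2-6\beta w-3$. This polynomial is negative on $[0,w_1)$ and positive on $(w_1,\infty)$, where $\beta w_1=(3+2\sqrt6)/5$.

Since $\kappa_L''(q)\to\infty$ as $q\to1$, the minimizer $q_*=1-w_*^2/L^2$ is interior. The equation $(q_*-p)\kappa_L''(q_*)=\kappa_L'(q_*)$ with $p=1-u$ reads
$$L^2u=H_L(w_*),\qquad H_L(w):=w^2-\frac{2wk_L(w)}{k_L'(w)}.$$
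The function $H_L$ is increasing, because $1-q+\kappa_L'/\kappa_L''$ has derivative $-\kappa_L'\kappa_L'''/(\kappa_L'')^2<0$ in $q$. It converges locally uniformly to
$$H(w)=\frac{5\beta^2w^2+2\beta w}{3\beta^2},\qquad\text{and}\qquad H(w_1)=\frac{39+16\sqrt6}{15\beta^2}=c_*^2.$$

So $w_*$ stays a fixed distance below $w_1$ when $L\sqrt u\le c_*-\tau$, and a fixed distance above $w_1$ when $L\sqrt u\ge c_*+\tau$. By Lemma 4.4, for every $\tau>0$ and all large $L$,
$$L\sqrt u\le c_*-\tau\Rightarrow A(u)=P(u),\qquad L\sqrt u\ge c_*+\tau\Rightarrow A(u)<P(u).\tag{A.7}$$

*Step 3: the transition on the ball.* If $Lr\le c_*-\tau$, then (A.6) and (A.7) give $\mathsf{ALG}=\mathsf{OPT}$.

Suppose $Lr\ge c_*+\tau$. For $u<u'$, restrict the minimizer defining $A(u')$ to $[1-u,1]$. By (A.3) and the bound $1/\varphi_*\ge\sqrt\lambda$,
$$A(u')-A(u)\ge\tfrac12(u'-u)\sqrt{\kappa_L'(1-u')/u'}.$$
In particular, $A$ is increasing. Take $L\sqrt u=c_*+\tau/3$ and $L\sqrt{u'}=c_*+2\tau/3$. Step 1 then gives $A(u')-A(u)\ge c_\tau/L$ with $c_\tau>0$. Also $A(u)\le\sqrt u=O(1/L)$ and $R(u')\ge1+r-O(1/L)$. For large $L$,
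$$R(u')A(u')>(1+r)A(u)\ge\max_{u''\le u}R(u'')A(u'').$$
A maximizer $\hat u$ for $\mathsf{ALG}$ therefore has $L\sqrt{\hat u}>c_*+\tau/3$. By (A.7),
$$\mathsf{OPT}\ge R(\hat u)P(\hat u)>R(\hat u)A(\hat u)=\mathsf{ALG}.$$
This proves (a).

*Step 4: the upper bound on $\mathsf{ALG}$.* From here on, constants are absolute. By (A.5) and $0<g(\theta)<\theta$, the function $1/g(\theta)-1/\theta$ extends to a positive continuous function on $[0,\pi/2]$. Hence, for $\theta_0\le\pi/2$,
$$\frac{c\,\theta_0}{1+\ell\theta_0}\le\theta_\ell\le\frac{C\theta_0}{1+\ell\theta_0}.\tag{A.8}$$
In particular, $\sum_\ell\theta_\ell^2\le C$. Equation (A.5) also gives $1-\theta/\pi\le(g(\theta)/\theta)^3e^{C\theta^2}$ on $(0,\pi/2]$. Multiplying over the layers,
$$\kappa_L'(q)\le C(\theta_L/\theta_0)^3\le C\big(1+L^2(1-q)\big)^{-3/2},\qquad0\le q\le1.$$
Insert $\varphi(q)=L^{-1}(1+L^2(1-q))^{5/4}$ in (A.3). For every $u<1$,
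$$2A(u)\le\frac1L+\frac CL\int_0^\infty(1+t)^{-5/4}dt\le\frac CL.$$
Since $R\le2$, we obtain $\mathsf{ALG}\le C/L$.

*Step 5: the lower bound on the maximum.* Let $r'=\min(r,1/2)$, and consider the cube
$$\mathcal C=\{z:\|z-x/\sqrt d\|_\infty\le r'/\sqrt d\}\subset\mathbb B.$$
Its points have norms in $[1/2,3/2]$ and pairwise angles at most $\pi/3$. Let $\mathcal N\subset\mathcal C$ be a maximal set with pairwise angles at least $1/L$. Sphere packing gives $|\mathcal N|\le(CL)^d$.

By maximality, $\mathcal C$ is covered by $|\mathcal N|$ cylinders of length $2$ and radius $2/L$. Comparing volumes,
$$(2r'/\sqrt d)^d\le2|\mathcal N|\big(C/(L\sqrt d)\big)^{d-1},$$
so $\log|\mathcal N|\ge d\log(cLr)-o(d)$. For distinct $z,z'\in\mathcal N$, (A.8) gives
$$\mathbb E(X(z)-X(z'))^2\ge2\|z\|\|z'\|(1-\cos\theta_L)\ge c/L^2.$$
When $Lr\ge C$, Sudakov's inequality and Lemma 4.6 show that $\max_{\mathcal C}F\ge c\sqrt{\log(Lr)}/L$ with high probability. Theorem 3.1(a) then gives the bound on $\mathsf{OPT}$, which completes (b).

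The set $\{\|\delta\|_\infty\le r\}$ corresponds to a cube that contains $\mathcal C$ and lies in $\mathbb B$. Corollary 5.2 follows from this step, Step 4 and Theorem 3.1(c). ∎

### A.10 Proof of Theorem 5.1

Write $\xi_n=\chi_L\circ\dots\circ\chi_1$, where $\chi_\ell$ is the covariance map of layer $\ell$. At $q=n$ its derivatives are $\chi_\ell'=\mathbb E\,\sigma'(Y^\ell)^2$ and $\chi_\ell''=\mathbb E\,\sigma''(Y^\ell)^2$.

We have $0\le\sigma'\le1$, $\mathbb E\,\sigma'(Y^\ell)=1/2$ and $0\le\sigma''\le1/4$. Hence $1/4\le\chi_\ell'\le1/2$ and $\chi_\ell''\le1/16$. The chain rule gives
$$\frac{\xi_n''(n)}{\xi_n'(n)}=\sum_{\ell=1}^L\frac{\chi_\ell''}{\chi_\ell'}\prod_{j<\ell}\chi_j'\le\frac14\sum_{\ell\ge1}2^{1-\ell}=\frac12.$$
If $rs\le\sqrt2$, every slice has $n-p\le r^2s^2\le2$. Thus $(n-p)\xi_n''(n)\le\xi_n'(n)$, which means $q_*=n$. Lemma 4.4 gives $\mathcal A=\mathcal P$ on $\mathcal D$.

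Now let $s\to\infty$. Then $\sigma(st)/s\to\max(t,0)$ uniformly, and $\sigma'(st)\to\mathbf 1_{t>0}$ uniformly away from $0$. By induction on $\ell$, the covariance of $(Y^\ell,Y'^\ell)/s$ converges to that of the network with activation $\max(t,0)$. The convergence is uniform over pairs in $\mathbb B$, and the limiting variances are bounded below. Consequently,
$$\xi'_{s^2n}(s^2q)\to2^{-L}\kappa_L'(q/n)$$
uniformly over $p\le q\le n$ and over $(p,n)$ in the domain $\mathcal D$ for $s=1$. The limit is bounded away from zero. By (S), $\mathsf{ALG}/s$ and $\mathsf{OPT}/s$ converge to $2^{-L/2}$ times their ReLU values at scale one, so their ratio converges as claimed. ∎
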